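# Dimension-Free Bounds for the Prominent Topology of Gaussian Transforms of Bounded Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Continuation methods for global optimization rely on the Gaussian transform to simplify a landscape. This paper bounds how much of the landscape can remain. Let $f:\mathbb R^d\to[-1,1]$ be measurable, and consider its transform with parameter $\sigma$ on a compact convex set contained in a ball of radius $R\sigma/\sqrt2$, where $R\ge1$. For $0<\varepsilon\le1$, put $\Lambda=R^4\varepsilon^{-2}\log(2R/\varepsilon)$. We show that the set can be deformed into a polyhedron with $\exp(O(\Lambda))$ simplices while the transform rises by less than $\varepsilon$. The same bound therefore holds for the total number of components and holes of a sublevel set that survive a rise of $\varepsilon$ in the level. It does not depend on $d$. On a ball, the number of wells of depth $\varepsilon$ is at most $\exp(O(R^3/\varepsilon+R^2/\varepsilon^2))$. For small $\varepsilon$ and large $R$, Gaussian RBF models attain the first exponent up to the logarithm. They attain the second up to a constant factor when $R\varepsilon$ is also large. We also give a randomized method that finds a nearly lowest path between two points in $\mathrm{poly}(d)\exp(O(\Lambda))$ operations, using function values and projections.

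**Keywords:** global optimization; Gaussian transform; continuation method; radial basis function; persistent homology; curse of dimensionality

## 1 Introduction

Smoothing has a long history in global optimization [15, 17, 20]. A function $f:\mathbb R^d\to\mathbb R$ is replaced by its *Gaussian transform*

$$\langle f\rangle_\sigma(x)=(\sqrt\pi\sigma)^{-d}\int_{\mathbb R^d}f(y)\exp\left(-\frac{\|y-x\|^2}{\sigma^2}\right)dy,\tag{1}$$

and minimizers are followed as $\sigma$ decreases. Pulkkinen, Mäkelä and Karmitsa [18] developed this approach for the *Gaussian RBF model*

$$m(x)=\sum_{i=1}^n w_i\exp\left(-\frac{\|x-p_i\|^2}{\gamma_i^2}\right).\tag{2}$$

Under a sign condition on the weights, they proved that $\langle m\rangle_\sigma$ is strictly convex on a given ball once $\sigma$ is large enough. This describes the start of the continuation. At smaller $\sigma$, several branches of minimizers compete, and the global minimizer can jump between them [10]. The basic question is how complicated the smoothed landscape can be at a given $\sigma$.

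The answers known to us depend on the dimension or on the size of the model. Chen and Edelsbrunner [5] proved that persistence decays under diffusion in a fixed dimension. Cohen-Steiner et al. [7] bounded the number of prominent topological features of a Lipschitz function by triangulating its domain. Buhovsky et al. [4] obtained bounds in terms of Sobolev norms. Both bounds have $d$ in the exponent. Bounds for the modes of Gaussian mixtures [1, 16] depend on the number of terms.

We show that, for every bounded function, the Gaussian transform replaces the dimension by a power of the ratio between the radius of the domain and $\sigma$. Let $|f|\le1$, let the domain be compact and convex, and let $R\ge1$ and $0<\varepsilon\le1$ be as in the abstract. The results are the following.

- Up to an error $\varepsilon$ in function values, the whole landscape is carried by a simplicial complex with $\exp(O(R^4\varepsilon^{-2}\log(2R/\varepsilon)))$ simplices (Theorem 4.1). This bounds the prominent homology in all degrees together. There is none above degree $2R^4/\varepsilon^2$ (Theorem 4.2).
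- For fixed $R$ and $\varepsilon$, the barrier between two points can be approximated in randomized time polynomial in $d$ (Theorem 4.3).
- On a ball, there are at most $\exp(O(R^3/\varepsilon+R^2/\varepsilon^2))$ wells of depth $\varepsilon$ (Theorem 5.1).
- The powers $R^4$ and $R^3$ cannot be lowered, even for models of the form (2) (Theorem 6.1).

Bounds on directional derivatives cannot give such results. Indeed, the bounded quadratic and cubic polynomials in Section 6 have $e^{cd}$ wells of constant depth. What matters is that the derivatives of a Gaussian transform are bounded in the Frobenius norm.

The proofs draw on several earlier ideas. Diakonikolas et al. [8] used gradients of a smoothed function for dimension reduction in learning, and Eldan [9] derived structure theorems for measures from the complexity of a set of gradients. These are the closest dimension-reduction results that we know, and neither concerns the topology of sublevel sets. Our descent argument is in the spirit of the theory of finite-dimensional attractors [13]. Counting by shifting a Gaussian measure comes from the proof of the dual Sudakov inequality [11]. The complex is built by region growing [3, 12], and small complexes for coarse persistence of point sets appear in [6]. The lower bounds use expander codes [19] and a computation for spherical spin glasses [2].

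Section 2 fixes the notation. Section 3 shows that descent compresses the domain into a set with a small net, and Section 4 turns the net into a complex. Wells on a ball are counted in Section 5. Section 6 gives the extremal models, and Section 7 lists open questions. The longer proofs of lemmata are in Appendix A.

## 2 The Gaussian Transform and Its Prominent Features

This section defines the quantities to be bounded and records the basic estimates. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

**Assumption 2.1.** *The function $f:\mathbb R^d\to[-1,1]$ is measurable. The set $\Omega\ne\emptyset$ is compact and convex, and it lies in a ball of radius $R\sigma/\sqrt2$, where $R\ge1$. Moreover, $0<\varepsilon\le1$.*

We rescale so that $\sigma=\sqrt2$. Let $\pi$ be the Euclidean projection onto $\Omega$. After replacing the center of the ball by its projection and translating, we may assume that $0\in\Omega$ and $\|x\|\le R$ on $\Omega$. With $G\sim N(0,I)$, define

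$$u_\tau(x)=\mathbb E f(x+\sqrt\tau\,G),\qquad g=u_1=\langle f\rangle_{\sqrt2},\qquad \Omega_t=\{x\in\Omega\mid g(x)<t\}.$$

Then $g(x)=\mathbb E\,u_{1-\nu^2}(x+\nu G)$ for $0\le\nu<1$, and the same identity holds for derivatives.

**Definition 2.1.** *The* prominent Betti number $b_k(t)$ *is the rank of the map $H_k(\Omega_t)\to H_k(\Omega_{t+\varepsilon})$ induced by inclusion. Homology is singular, with coefficients in any fixed field.*

Thus $b_k(t)$ counts the independent $k$-dimensional holes at level $t$ that are still present at level $t+\varepsilon$.

**Definition 2.2.** *An* $\varepsilon$-well *is a connected component $W$ of some $\Omega_t$ with $\min_W g=t-\varepsilon$.*

Distinct $\varepsilon$-wells are disjoint. Indeed, if wells $W_1,W_2$ at levels $t_1\le t_2$ meet, then $W_1\subset W_2$. Comparing their minima gives $t_2\le t_1$, so $W_1=W_2$. The bottom of a well may lie on the boundary of $\Omega$.

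We write $\|\cdot\|_F$ for the Euclidean norm of the entries of a tensor.

**Lemma 2.1.** *We have $\|\nabla g\|\le1$ and $\|\nabla^2g\|_F^2\le2$. For $3/4\le\tau\le1$, we have $\|\nabla^2u_\tau\|_F\le2$ and $\|\nabla^3u_\tau\|_F\le4$.*

*Proof.* Parseval's identity for the Hermite expansion gives

$$\sum_{j\ge1}\frac{\tau^j}{j!}\|\nabla^ju_\tau(x)\|_F^2=\operatorname{Var}f(x+\sqrt\tau\,G)\le1.\qquad\square$$

We also use the Gaussian Poincaré inequality. If $Y$ is Gaussian with covariance at most $s^2I$, and $F$ is a locally Lipschitz map into a Euclidean space, then

$$\mathbb E\|F(Y)-\mathbb EF(Y)\|^2\le s^2\,\mathbb E\|\nabla F(Y)\|_F^2.\tag{3}$$

Finally, recall that the relative entropy of $N(a,\nu^2I)$ with respect to $N(a',\nu^2I)$ is $\|a-a'\|^2/(2\nu^2)$.

**Lemma 2.2.** *If $\mathrm{KL}(\mathbb Q\|\mathbb P)\le K$ and $\mathbb Q(E)\ge1/2$, then $\mathbb P(E)\ge e^{-2K}/4$.*

*Proof.* Data processing for the indicator of $E$ gives $K\ge\mathbb Q(E)\log(1/\mathbb P(E))-\log2$. □

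## 3 Descent Formulation

The main result of this section is that a slightly regularized descent moves all of $\Omega$ into a set whose covering number does not depend on $d$. Put

$$\eta=\frac{\varepsilon}{R^2},\qquad J(x)=g(x)+\frac\eta2\|x\|^2,\qquad T(x)=\pi\left(x-\tfrac14\nabla J(x)\right).\tag{4}$$

**Lemma 3.1.** *For every $L\ge1$, the identity of $\Omega$ is homotopic to $T^L$ through maps $\Omega\to\Omega$ that raise $g$ by at most $\varepsilon/2$.*

*Proof.* Let $v=T(x)-x$. The projection inequality gives $\nabla J(x)^Tv\le-4\|v\|^2$. Since $\nabla J$ is $3$-Lipschitz, for $0\le\theta\le1$ we obtain

$$J(x+\theta v)\le J(x)-4\theta\|v\|^2+\tfrac32\theta^2\|v\|^2\le J(x).$$

Concatenate the segments between successive iterates, and note that $0\le J-g\le\varepsilon/2$ on $\Omega$. □

The map $T$ need not be a contraction. Nevertheless, a single random process follows each of its orbits with a probability that is bounded below independently of $d$. For $0<\delta\le1$, put

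$$L=\lceil16\eta^{-1}\log(2R/\delta)\rceil,\qquad N=4\exp(4L/\eta),\qquad Z=T^L(\Omega).\tag{5}$$

**Algorithm 1: Random Descent.** Set $\hat x_0=0$. For $j=0,\dots,L-1$:

1. Set $r_j^2=R^2(1-\eta/8)^j$ and $\nu_j^2=\eta r_j^2/4$.
2. Draw $y_j\sim N(\hat x_j,\nu_j^2I)$.
3. Let $v_j$ be $\nabla u_{1-\nu_j^2}(y_j)$, or a fresh unbiased estimate of it with mean square error at most $\nu_j^2$.
4. Set $\hat x_{j+1}=\pi\big((1-\eta/4)\hat x_j-v_j/4\big)$.

**Theorem 3.1.** *Assume 2.1. For every $z\in Z$, Algorithm 1 satisfies*

$$\mathbb P(\|\hat x_L-z\|\le\delta)\ge1/N.$$

*Consequently, there is a set $\mathcal N\subset Z$ of at most $N$ points such that every point of $Z$ is within $2\delta$ of $\mathcal N$.*

*Proof.* Write $z=T^L(x)$ and $x_j=T^j(x)$. Let $\mathbb Q$ be the law of the algorithm when step 2 draws $y_j\sim N(x_j,\nu_j^2I)$ instead, independently of the past.

Under $\mathbb Q$, the conditional mean of $v_j$ given the past is $\nabla g(x_j)$. Since $\nu_j^2\le1/4$, Lemma 2.1 and (3) bound its conditional variance by $4\nu_j^2+\nu_j^2$. Put $e_j^2=\mathbb E_{\mathbb Q}\|\hat x_j-x_j\|^2$. The projection is nonexpansive, so

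$$e_{j+1}^2\le\left(1-\frac\eta4\right)^2e_j^2+\frac5{16}\nu_j^2\le\left(1-\frac\eta4\right)e_j^2+\frac\eta8r_j^2.$$

As $e_0\le R$, induction gives $e_j\le r_j$. In particular $e_L\le\delta/2$, and hence $\mathbb Q(\|\hat x_L-z\|\le\delta)\ge3/4$.

The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\sum_{j<L}\frac{e_j^2}{2\nu_j^2}\le\frac{2L}\eta.$$

Lemma 2.2 proves the first claim. For the second, take a maximal subset of $Z$ with pairwise distances greater than $2\delta$. The closed $\delta$-balls around its points are disjoint, and each contains $\hat x_L$ with probability at least $1/N$. □

## 4 A Skeleton of the Smoothed Landscape

In this section we pass from the net to the topology. A net with $N$ points does not immediately suffice, since a complex on $N$ vertices may have nearly $2^N$ simplices. We reduce this number to $2N^2$ by enlarging the scale by a factor of order $\log N$. This is affordable because $\log N$ depends only logarithmically on $\delta$. Throughout the section,

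$$\Lambda=\frac{R^4}{\varepsilon^2}\log\frac{2R}\varepsilon.$$

### 4.1 Construction of the Skeleton

The following lemma is a standard form of region growing [3, 12].

**Lemma 4.1.** *Let $\mathcal N\subset\mathbb R^d$ have at most $N$ points, let $\Delta>0$, and put $\ell=\lfloor\log_2N\rfloor+1$. Then $\mathcal N$ can be partitioned into clusters, colored with $\ell$ colors, with the following properties. Each cluster lies within $(\ell-1)\Delta$ of one of its points, called its center. Distinct clusters of the same color are more than $\Delta$ apart.*

*Proof.* See Appendix A. □

**Theorem 4.1.** *Assume 2.1. There is a simplicial complex $\mathcal K$ of dimension at most $C\Lambda$ with at most $\exp(C\Lambda)$ simplices, and there are continuous maps $\varphi:\Omega\to|\mathcal K|$ and $\psi:|\mathcal K|\to\Omega$, such that:*

1. *the map $\psi$ is affine on each simplex, and the image of each simplex has diameter at most $\varepsilon/4$;*
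2. *the identity of $\Omega$ is homotopic to $\psi\circ\varphi$ through maps $\Omega\to\Omega$ that raise $g$ by at most $3\varepsilon/4$.*

*In particular, for every $t\in\mathbb R$,*

$$\sum_{k\ge0}b_k(t)\le\exp(C\Lambda).\tag{6}$$

*Proof.* Take $\delta=c_0(\varepsilon/R)^6$ in (5), and put $\ell=\lfloor\log_2N\rfloor+1$. Since $\ell\le CR^4\varepsilon^{-2}\log(2R/\delta)$, a sufficiently small absolute constant $c_0$ ensures that

$$20\delta\ell\le\varepsilon/4,\qquad \ell\le C\Lambda.\tag{7}$$

Apply Lemma 4.1 with $\Delta=10\delta$ to the net of Theorem 3.1.

For $p\in\mathcal N$, let $\Sigma_p$ be the set of clusters at distance at most $5\delta$ from $p$. It contains at most one cluster of each color. Let $\mathcal K$ have the clusters as vertices and the nonempty subsets of the sets $\Sigma_p$ as simplices. Its dimension is less than $\ell$, and it has at most $N2^\ell\le2N^2$ simplices.

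Let $\psi$ send each cluster to its center, and extend it affinely. Its image lies in $\Omega$ by convexity. The image of $\Sigma_p$ lies within $10\delta\ell$ of $p$, which proves the first property.

For $z\in Z$, assign to each cluster $U$ the weight $(3\delta-\operatorname{dist}(z,U))_+$. Choose $p\in\mathcal N$ within $2\delta$ of $z$. The cluster containing $p$ has positive weight, and every cluster of positive weight belongs to $\Sigma_p$. The normalized weights therefore define a continuous map $\varphi_0:Z\to|\mathcal K|$, and

$$\|\psi(\varphi_0(z))-z\|\le10\delta\ell\le\varepsilon/8.$$

Put $\varphi=\varphi_0\circ T^L$. Follow the homotopy of Lemma 3.1 by the segment from $T^L(x)$ to $\psi(\varphi(x))$. Since $g$ is $1$-Lipschitz, this proves the second property.

Finally, let $\mathcal K_t$ consist of the simplices whose images meet $\Omega_{t+3\varepsilon/4}$, together with their faces. Then $\varphi(\Omega_t)\subset|\mathcal K_t|$ and $\psi(|\mathcal K_t|)\subset\Omega_{t+\varepsilon}$. By the second property, the inclusion $\Omega_t\subset\Omega_{t+\varepsilon}$ factors through $|\mathcal K_t|$ up to homotopy. Its total rank in homology is thus at most the number of simplices. □

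**Remark 4.1.** The theorem also applies to an unsmoothed model (2). For $\sigma<\min_i\gamma_i$, let $m^\sharp$ have the same centers, the shape parameters $\gamma_i'=(\gamma_i^2-\sigma^2)^{1/2}$ and the weights $w_i(\gamma_i/\gamma_i')^d$. Then $m=\langle m^\sharp\rangle_\sigma$ by [18, Theorem 2.1]. Hence (6) bounds the features of $m$ of prominence $\varepsilon\sup|m^\sharp|$.

### 4.2 The Highest Prominent Degree

For the degree of a prominent feature, Morse theory gives a bound without the logarithm.

**Theorem 4.2.** *Assume 2.1. Then $b_k(t)=0$ for all $t$ and all $k>2R^4/\varepsilon^2$.*

*Proof.* Convolving $\operatorname{dist}(\cdot,\Omega)$ with a narrow symmetric mollifier gives a smooth convex function $V$ with

$$\operatorname{dist}(\cdot,\Omega)\le V\le\operatorname{dist}(\cdot,\Omega)+\varepsilon/8.$$

With $\eta$ as in (4), put $F(x)=g(x)+V(x)+\frac\eta2\|x-z\|^2$. By Sard's theorem, we can choose $z$ arbitrarily close to $0$ so that $F$ is a Morse function. It is proper and bounded below. We have $g\circ\pi\le F$ everywhere, and $F\le g+3\varepsilon/4$ on $\Omega$ when $z$ is small.

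Since $\nabla^2F\succeq\nabla^2g+\eta I$ and $\|\nabla^2g\|_F^2\le2$, each critical point has index at most $2/\eta^2$. Choose a regular value $t'\in(t+3\varepsilon/4,t+\varepsilon)$. The set $\{F\le t'\}$ has the homotopy type of a complex with one $j$-cell for each of its critical points of index $j$ [14]. The inclusion of $\Omega_t$ in $\Omega_{t+\varepsilon}$ factors as

$$\Omega_t\subset\{F\le t'\}\xrightarrow{\ \pi\ }\Omega_{t+\varepsilon},$$

which proves the claim. □

### 4.3 Computing Barriers

The net can be sampled, which makes global information about the landscape computable. For $x,x'\in\Omega$, let the *barrier* $B(x,x')$ be the infimum of $\max_\Gamma g$ over all paths $\Gamma$ in $\Omega$ from $x$ to $x'$. We count real arithmetic operations, square roots, Gaussian samples, evaluations of $f$ at points of $\mathbb R^d$ and projections onto $\Omega$.

**Theorem 4.3.** *Assume 2.1. Given $x,x'\in\Omega$, a randomized algorithm with $\mathrm{poly}(d)\exp(C\Lambda)$ operations returns, with probability at least $4/5$, a polygonal path in $\Omega$ from $x$ to $x'$ on which $g\le B(x,x')+2\varepsilon$.*

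*Proof.* Take $\delta$ as in (7). We have $\nabla u_\tau(y)=\tau^{-1/2}\mathbb E[f(y+\sqrt\tau G)G]$. Thus $O(d/\nu^2)$ evaluations give an unbiased gradient estimate with mean square error $\nu^2$.

Run Algorithm 1 independently $\lceil N\log(10N)\rceil$ times. With probability at least $9/10$, every point of $\mathcal N$ is within $\delta$ of an output. Every point of $Z$ is then within $3\delta$ of an output.

Compute $L$ steps of $T$ from $x$ and from $x'$, with gradient errors at most $2^{-L}\delta$. Since $T$ is $3/2$-Lipschitz, all computed iterates are within $\delta$ of the exact ones. Form a graph on the outputs and the two final iterates by joining points at distance at most $7\delta$. Estimate $g$ at each vertex within $\varepsilon/4$. By Chebyshev's inequality, all these gradient and value estimates are accurate with probability at least $9/10$, at the stated cost.

Find a graph path between the two final iterates that minimizes the largest estimated vertex value. Return it together with the two descent polygons.

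To check the result, let $\Gamma$ join $x$ to $x'$ with $g\le B'$. Then $T^L\circ\Gamma$ lies in $Z$ and has $g\le B'+\varepsilon/2$. Take points along it at consecutive distances at most $\delta$, and replace them by nearby outputs. This gives a graph path with vertex values at most $B'+\varepsilon/2+3\delta$. On the returned graph path, including its edges, we therefore have $g\le B'+\varepsilon+10\delta$. On the descent polygons, $g\le B'+\varepsilon/2+\delta$. Let $B'$ decrease to $B(x,x')$. □

## 5 Wells on a Ball

This section treats the domain used in [18], a Euclidean ball. Here the number of wells has a smaller exponent. The reason is that a large space of nearly flat directions produces a connected valley along the boundary sphere, whereas the corners of a cube can break such a valley apart.

Let $W$ be a component of $\Omega_t$. Its *depth function* $w$ equals $t-g$ on $W$ and $0$ on $\Omega\setminus W$. It is $1$-Lipschitz, because a segment in $\Omega$ can leave $W$ only through a point where $g=t$. The same holds for a union of components.

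The next lemma shows that a random perturbation followed by a truncated Newton step can halve the distance to a deep point of any component.

**Lemma 5.1.** *Assume 2.1 with $\Omega=\{\|x\|\le R\}$. Let $z\in\Omega$, $0<r\le R$ and $0<\beta\le1$. There is a random point $z_+\in\Omega$, whose law depends only on $f,R,z,r,\beta$, with the following property. Let $w$ be any depth function, and suppose that $x^*\in\Omega$ satisfies $\|x^*-z\|\le r$ and $w(x^*)\ge\beta$. Then, with probability at least*

$$\exp\left[-C\left(\frac{r^3}\beta+\frac{r^2}{\beta^2}+\log\frac{2R}{\beta\min\{r,1\}}\right)\right],$$

*some $x'\in\Omega$ satisfies $\|x'-z_+\|\le r/2$ and $w(x')\ge w(x^*)-\beta$.*

*Proof.* See Appendix A. □

**Theorem 5.1.** *Assume 2.1 with $\Omega=\{\|x\|\le R\}$. The number of $\varepsilon$-wells is at most*

$$\exp\left[C\left(\frac{R^3}\varepsilon+\frac{R^2}{\varepsilon^2}\right)\right].\tag{8}$$

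*Proof.* Put $r_j=2^{-j}R$, $\beta_j=\frac\varepsilon6(2/3)^j$ and $j_*=\lceil\log_2(4R/\varepsilon)\rceil$. Starting from $z_0=0$, obtain $z_{j+1}$ from Lemma 5.1 with the data $z_j,r_j,\beta_j$.

Fix an $\varepsilon$-well $W$ with depth function $w$. Call $z_j$ good if it is within $r_j$ of a point of $\Omega$ where $w\ge\varepsilon-\sum_{i<j}\beta_i$. This threshold is at least $\varepsilon/2\ge\beta_j$, and $z_0$ is good. Lemma 5.1 bounds from below the conditional probability that $z_{j+1}$ is good when $z_j$ is. Moreover,

$$\sum_j\frac{r_j^3}{\beta_j}\le C\frac{R^3}\varepsilon,\qquad\sum_j\frac{r_j^2}{\beta_j^2}\le C\frac{R^2}{\varepsilon^2}.$$

The logarithmic terms for $j<j_*$ sum to at most $C\log^2(2R/\varepsilon)\le CR^2/\varepsilon^2$.

Thus $z_{j_*}$ is good with probability at least the reciprocal of (8). In that case $w(z_{j_*})\ge\varepsilon/4$, so $z_{j_*}\in W$. The law of $z_{j_*}$ does not depend on $W$, and the wells are disjoint. □

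## 6 Extremal Gaussian RBF Models

We now show that the exponents above are attained. We first construct polynomials with many prominent features, and then reproduce them as Gaussian transforms.

Let $\Omega^0$ be a convex subset of the unit ball. We say that a polynomial $p$ has *rank at least $M$ in degree $k$ with gap $\omega$* on $\Omega^0$ if $|p|\le1$ on the unit ball and, for some $t_0\in[-1,1-\omega]$, the inclusion

$$\{p<t_0\}\cap\Omega^0\subset\{p<t_0+\omega\}\cap\Omega^0$$

has rank at least $M$ on $H_k$.

**Lemma 6.1.** *There are absolute constants $c,\omega>0$ such that, for all sufficiently large $d$:*

1. *some quadratic polynomial has rank at least $e^{cd}$ in degree $0$ with gap $\omega$ on $[-d^{-1/2},d^{-1/2}]^d$;*
2. *some cubic form has rank at least $e^{cd}$ in degree $0$ with gap $\omega$ on the unit ball.*

*Proof.* See Appendix A. □

**Lemma 6.2.** *Let $p$ have degree $q\in\{2,3\}$, with $|p|\le1$ on the unit ball of $\mathbb R^d$, and let $0<a\le1/2$. Suppose that $d\le cR^4/a^2$ if $q=2$, and that $d\le cR^3/a$ if $q=3$. Then there are a Gaussian RBF model $m$ with $|m|\le1$ and a nondecreasing function $h$, with slope at least $3/4$ on $[-1/2,1/2]$, such that for $\|x\|\le R$*

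$$\left|\langle m\rangle_{\sqrt2}(x)-h(ap(x/R))\right|\le Ca\left(\frac1R+(q-2)\frac{\sqrt d}{R^2}\right).\tag{9}$$

*Proof.* See Appendix A. □

**Theorem 6.1.** *There are absolute constants $c,C>0$ such that the following holds for $0<\varepsilon\le c$ and $R\ge C$. In each case, $g$ is the transform of a suitable Gaussian RBF model bounded by $1$.*

1. *If $C\le d\le cR^4/\varepsilon^2$ and $\Omega=[-R/\sqrt d,R/\sqrt d]^d$, then $g$ can have $b_0(t)\ge e^{cd}$ for some $t$, and at least $e^{cd}$ distinct $\varepsilon$-wells.*
2. *If $C\le d\le cR^4/\varepsilon^2$ and $\Omega=\{\|x\|\le R\}$, then $g$ can have $b_{d-1}(t)\ge1$ for some $t$.*
3. *If $R\ge C/\varepsilon$, $C\le d\le cR^3/\varepsilon$ and $\Omega=\{\|x\|\le R\}$, then $g$ can have at least $e^{cd}$ distinct $\varepsilon$-wells.*

*Proof.* For the first and third claims, take $p$ from Lemma 6.1. For the second, take $p=-\|x\|^2$, $t_0=-3/4$ and $\omega=1/2$, so that both sublevel sets are spherical shells.

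Apply Lemma 6.2 with $a=4\varepsilon/\omega$. The hypotheses ensure that it applies and that the right side of (9) is less than $\varepsilon$. We also have $h(a(t_0+\omega))-h(at_0)\ge3\varepsilon$. With $t=h(at_0)+\varepsilon$, it follows that, within $\Omega$,

$$\{p(x/R)<t_0\}\subset\Omega_t\subset\Omega_{t+\varepsilon}\subset\{p(x/R)<t_0+\omega\}.$$

The rank of the middle inclusion is at least that of the composite.

Finally, every component of $\Omega_{t+\varepsilon}$ that meets $\Omega_t$ contains an $\varepsilon$-well, namely the one around its lowest point. □

**Corollary 6.1.** *For $0<\varepsilon\le c$ and $R\ge C/\varepsilon$, the largest number of $\varepsilon$-wells on the ball of radius $R$, over all dimensions and all measurable $f$ with $|f|\le1$, is $\exp(\Theta(R^3/\varepsilon))$.*

## 7 Conclusions and Future Research

On a compact convex set, the prominent topology of the Gaussian transform of a bounded function is controlled by $R$ and $\varepsilon$ alone. Up to a logarithm, $R^4/\varepsilon^2$ plays the role of the dimension. For wells on a ball, this quantity drops to $R^3/\varepsilon$ when $R\varepsilon$ is large. These results give a quantitative meaning to the claim that smoothing simplifies a landscape. They do not say that a particular continuation curve reaches the global minimizer of the original function.

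Three questions remain open. We do not know whether the logarithm in (6) is needed. On a ball, Theorems 4.1 and 6.1 place the power of $R$ for the total prominent homology between $3$ and $4$, and we have determined it only for wells. Finally, we do not know whether the term $R^2/\varepsilon^2$ in (8) is necessary when $R\varepsilon$ is small.

## A Proofs of Lemmata 4.1, 5.1, 6.1 and 6.2

### Proof of Lemma 4.1

We use one phase for each color. At the start of a phase, let $Y$ be the set of uncolored points. While $Y\ne\emptyset$, choose $p\in Y$ and put $Y_j=\{y\in Y\mid\|y-p\|\le j\Delta\}$. Take the least $j\ge0$ with $|Y_{j+1}|\le2|Y_j|$. Then $2^j\le|Y_j|\le N$, so $j\le\ell-1$. Make $Y_j$ a cluster with center $p$, give it the current color, and remove $Y_{j+1}$ from $Y$.

Clusters formed in one phase are more than $\Delta$ apart. Each phase colors at least half of the uncolored points, so $\ell$ phases suffice. □

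### Proof of Lemma 5.1

The parameters in this proof are independent of those in Section 3. Put

$$\eta=\frac\beta{4r^2},\qquad s=\min\left\{\sqrt{\frac{\eta r}{1200}},\frac\beta{12}\right\},\qquad\nu=\frac s{40},$$

$$\delta=\frac r{40(2R/\eta+4s/\eta^2)},\qquad M=\frac8{\min\{r,1\}^2},\qquad u=u_{1-\nu^2}.$$

Let $\chi(\lambda)=\min\{1,(3-\lambda/\eta)_+\}$. Let $\theta(\lambda)=1/\lambda$ for $\lambda>\eta$, and $\theta(\lambda)=0$ otherwise. These functions act on symmetric matrices through their eigenvalues.

*Step 1: the random point.* Independently draw $\hat\mu_1,\hat\mu_2$ uniformly from $[0,M+\delta]$, the points $y,y'\sim N(z,\nu^2I)$, and $\xi\sim N(0,I)$. Set

$$A=\nabla^2u(y')+(\hat\mu_1+\hat\mu_2+4\eta)I,\qquad b=\nabla u(y)+\hat\mu_1y+(\hat\mu_2+4\eta)(y-z).$$

Let $\Pi$ be the spectral projector of $A$ for the eigenvalues at most $\eta$, and define

$$x_+=y-\theta(A)b+s(I-\Pi)\chi(A)\xi,\qquad z_+=\pi(x_+).$$

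*Step 2: a Gaussian target.* Let $w$ belong to the component $W$ of $\Omega_t$. Consider the compact convex set

$$K=\{(a,S)\mid 0\preceq S\preceq s^2I,\ \ \|a\|^2+\operatorname{tr}S\le R^2,\ \ \|a-z\|^2+\operatorname{tr}S\le r^2\}.$$

For $(a,S)\in K$, put $X=a+S^{1/2}\xi$ and $\Phi(a,S)=\mathbb Eg(X)$. Define the convex penalty

$$\Psi(a,S)=2\eta\|a-z\|^2+\frac\eta2\operatorname{tr}S+\frac\eta{3s}\operatorname{tr}S^{3/2}.$$

It takes values in $[0,\beta/2]$ on $K$.

Since $\mathbb E\|X\|\le R$, inequality (3) gives $\mathbb E\|X-\pi X\|=\mathbb E(\|X\|-R)_+\le s$. Let $w'=(t-g)_+-w$ be the depth function of the other components, and put $\alpha=\mathbb Ew(\pi X)$ and $\alpha'=\mathbb Ew'(\pi X)$. As $ww'=0$, inequality (3) yields

$$\alpha\alpha'=-\operatorname{Cov}(w(\pi X),w'(\pi X))\le s^2,\qquad \alpha+\alpha'\ge t-\Phi-s.$$

From now on, let $(a,S)$ minimize $\Phi+\Psi$ on the compact set $K\cap\{\alpha\ge\alpha'\}$. This set contains $(x^*,0)$, so $\Phi(a,S)\le g(x^*)+\beta/2$. We also have $\alpha'\le s$. Therefore

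$$\alpha\ge w(x^*)-\beta/2-2s\ge\beta/3>\alpha'.$$

By continuity, $(a,S)$ is a local minimizer of $\Phi+\Psi$ on all of $K$. Since $\operatorname{Var}w(\pi X)\le s^2$ and $6s\le\beta/2$, Chebyshev's inequality gives

$$\mathbb P\big(w(\pi X)\ge w(x^*)-\beta\big)\ge15/16.\tag{10}$$

*Step 3: optimality conditions.* Put $v=\mathbb E\nabla g(X)$ and $H=\mathbb E\nabla^2g(X)$. The derivative of $\Phi$ in a feasible direction $(\dot a,\dot S)$ is $v^T\dot a+\frac12\operatorname{tr}(H\dot S)$. Hence $(a,S)$ minimizes the convex function

$$\mathcal L(a',S')=v^Ta'+\tfrac12\operatorname{tr}(HS')+\Psi(a',S')$$

on $K$. At $(a_0,0)$, where $a_0=(1-r/(2R))z$, both scalar constraints have slack at least $3r^2/4$. They therefore have Lagrange multipliers $\mu_1/2,\mu_2/2\ge0$. Comparing the Lagrangian at the two points gives

$$\tfrac38r^2(\mu_1+\mu_2)\le\mathcal L(a_0,0)-\mathcal L(a,S)\le\tfrac32r+r^2+\beta/8.$$

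Thus $\mu_1+\mu_2\le M$. With $A_0=H+(\mu_1+\mu_2+4\eta)I$, minimization of the Lagrangian gives

$$v+\mu_1a+(\mu_2+4\eta)(a-z)=0,\qquad S^{1/2}=s\chi(A_0).\tag{11}$$

For the second identity, work in an eigenbasis of $A_0$. Jensen's inequality gives $\operatorname{tr}S^{3/2}\ge\sum_iS_{ii}^{3/2}$, with equality only for diagonal $S$. For an eigenvalue $\lambda$ of $A_0$, it remains to minimize $\frac12(\lambda-3\eta)\tau+\frac\eta{3s}\tau^{3/2}$ over $0\le\tau\le s^2$. The solution is $\sqrt\tau=s\chi(\lambda)$.

Since $\operatorname{tr}S\le r^2$, it follows that $A_0$ has at most $r^2/s^2$ eigenvalues less than or equal to $2\eta$.

*Step 4: change of measure.* With probability $(1+M/\delta)^{-2}$, we have $\hat\mu_i\in[\mu_i,\mu_i+\delta]$ for $i=1,2$. Fix such values. Let $\mathbb Q$ be the law under which

$$y=a+S^{1/2}\xi+\nu G,\qquad y'=a+S^{1/2}\xi'+\nu G',$$

where $\xi,\xi',G,G'$ are independent standard Gaussian vectors. Conditioning on $\xi$ and $\xi'$ shows that

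$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\frac{\|a-z\|^2+\operatorname{tr}S}{\nu^2}\le C\left(\frac{r^3}\beta+\frac{r^2}{\beta^2}\right).\tag{12}$$

Define

$$D=\nabla^2u(y')-H,\qquad \rho=\nabla u(y)-v-H(y-a),\qquad e=(\hat\mu_1-\mu_1)a+(\hat\mu_2-\mu_2)(a-z).$$

By (11), we have $b=(A-D)(y-a)+\rho+e$. Since $\theta(A)A=I-\Pi$,

$$x_+-X=\nu\Pi G+\theta(A)\big[D(y-a)-\rho-e\big]+s(I-\Pi)\big[\chi(A)-\chi(A_0)\big]\xi.\tag{13}$$

*Step 5: estimates under $\mathbb Q$.* Both $D$ and $\rho$ have mean zero, and the covariances of $y$ and $y'$ are at most $2s^2I$. The matrices $A,D,\Pi$ are independent of $(\xi,G)$. Lemma 2.1 and (3) give

$$\mathbb E\|D\|_F^2\le32s^2,\qquad\mathbb E\|\rho\|^2\le64s^4,\qquad\mathbb E\|D(y-a)\|^2\le64s^4.$$

The matrix $A-D$ equals $A_0$ plus a multiple of $I$ with coefficient in $[0,2\delta]$. By Step 3 and the Hoffman–Wielandt inequality,

$$\operatorname{rank}\Pi\le r^2/s^2+\|D\|_F^2/\eta^2.$$

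The first term of (13) therefore has $L^2$ norm at most $r/40+s^2/\eta$. Since $\|\theta(A)\|\le1/\eta$ and $\|e\|\le2\delta R$, the second has $L^2$ norm at most $(16s^2+2\delta R)/\eta$.

A Lipschitz function of symmetric matrices keeps its Lipschitz constant in the Frobenius norm. Hence $\|\chi(A)-\chi(A-D)\|_F\le\|D\|_F/\eta$. The matrices $\chi(A-D)$ and $\chi(A_0)$ differ only on eigenvectors of $H$ with eigenvalues below $-\eta$. There are at most $4/\eta^2$ of these, and each difference is at most $2\delta/\eta$. The third term of (13) thus has $L^2$ norm at most $6s^2/\eta+4s\delta/\eta^2$.

Adding the three estimates gives

$$\big(\mathbb E_{\mathbb Q}\|x_+-X\|^2\big)^{1/2}\le\frac r{40}+\frac{23s^2}\eta+\delta\left(\frac{2R}\eta+\frac{4s}{\eta^2}\right)\le\frac{3r}{40}.$$

Together with (10), this shows that $x'=\pi X$ has both required properties with $\mathbb Q$-probability at least $7/8$. The claim follows from Lemma 2.2, inequality (12) and the bound $1+M/\delta\le CR^3/(\beta\min\{r,1\}^2)$. □

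### Proof of Lemma 6.1

*The quadratic polynomial.* We use the following standard consequence of the expansion of random regular bipartite graphs [19]. There are constants $\alpha>0$ and $\Delta\in\mathbb N$ such that, for every large even $n$, some bipartite graph with $n$ variables, $n/2$ checks and degrees at most $\Delta$ has this property: for every set $U$ of at most $\alpha n$ variables, at least $|U|$ checks have exactly one neighbor in $U$.

The corresponding parity checks define at least $2^{n/2}$ codewords. Their mutual Hamming distances exceed $\alpha n$.

Take the largest even $n$ with $n+\Delta n/2\le d$. Use $n$ coordinates of $v\in[0,1]^d$ for the variables, and reserve $\Delta$ further coordinates for each check. Define a matrix $B$ with one row for each check. The row takes the sum of the variables in the check minus twice the sum of its reserved coordinates. Then $\|B\|\le C$. Put

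$$Q(v)=\sum_{i=1}^dv_i(1-v_i)+\|Bv\|^2.$$

Every codeword extends to a zero of $Q$. If $\bar v$ is a nearest binary vector to $v$, then $\|v-\bar v\|^2\le Q(v)$ and $\|v-\bar v\|_1\le2Q(v)$. Hence $\bar v$ violates at most $\|B\bar v\|^2\le CQ(v)$ checks.

Suppose that the first $n$ coordinates of $v$ are at $\ell_1$-distance $\alpha n/2$ from a codeword. If $Q(v)\le\alpha n/8$, then those of $\bar v$ are at distance between $\alpha n/4$ and $3\alpha n/4$ from it, so $\bar v$ violates at least $\alpha n/4$ checks. In either case $Q(v)\ge c_1d$ for an absolute constant $c_1>0$.

Zeros belonging to different codewords therefore lie in different components of $\{Q<c_1d\}$. The polynomial $p(x)=Q((\mathbf 1+\sqrt d\,x)/2)/(Cd)$ is bounded by $1$ on the unit ball for large $C$. It has the required property with $t_0=\omega=c_1/(2C)$.

*The cubic form.* The following first-moment computation is a special case of that in [2]. Put $n=d-1$ and $F(x)=\sum_{i,j,k}J_{ijk}x_ix_jx_k$, with independent standard Gaussian coefficients.

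At a fixed point of the sphere $S^n$, we have $F\sim N(0,1)$, and the spherical gradient has law $N(0,3I_n)$. The spherical Hessian is $\sqrt6\,W-3FI_n$, where $W$ is a GOE matrix with off-diagonal variance $1$. The value, the gradient and $W$ are independent.

Let $\delta=1/500$. Call a critical point of $F|_{S^n}$ *stable* if

$$3F/\sqrt{6n}\in[2+2\delta,2+3\delta]$$

and its spherical Hessian is at most $-\delta\sqrt{6n}\,I$. With probability tending to one,

$$\|W/\sqrt n\|\le2+\delta,\qquad\det\big((2+2\delta)I-W/\sqrt n\big)\ge e^{n/2}.$$

This follows from the convergence of the extreme eigenvalues and the semicircle law $\mu_{sc}$, since $\int\log(2-x)\,d\mu_{sc}=1/2$. By the Kac–Rice formula, the expected number of stable points is at least

$$\operatorname{vol}(S^n)\,(6\pi)^{-n/2}\,(6n)^{n/2}\,e^{n/2}\,e^{-n(2+3\delta)^2/3-o(n)}.$$

As $\operatorname{vol}(S^n)=(2\pi e/n)^{n/2}e^{o(n)}$, this equals

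$$\exp\left[n\left(\tfrac12\log2+1-\tfrac13(2+3\delta)^2-o(1)\right)\right],$$

which exceeds $e^{n/200}$ for large $n$.

By Bézout's theorem, there are never more than $2^{d+1}$ nondegenerate critical points. A net argument gives an absolute constant $K$ with $\mathbb P(\max_{S^n}|F|>K\sqrt d)\le2^{-d-1}$. Some realization therefore has $e^{cd}$ stable points and $\max_{S^n}|F|\le K\sqrt d$. Put $p=-F/(K\sqrt d)$.

At a stable point $x_0$, we have $\nabla p(x_0)=-\lambda x_0$ with $c\le\lambda\le3$, and $\nabla^2p(x_0)+\lambda I\succeq cI$ on $x_0^\perp$. If $x_0+v$ lies in the unit ball, then $\zeta=-x_0^Tv-\|v\|^2/2\ge0$. The derivatives of $p$ have bounded operator norms on the ball, so

$$\begin{aligned}p(x_0+v)-p(x_0)&=\lambda\zeta+\tfrac12v^T(\nabla^2p(x_0)+\lambda I)v+O(\|v\|^3)\\&\ge(\lambda-C\|v\|)\zeta+c\|v\|^2-C\|v\|^3.\end{aligned}$$

This is at least $c_2\|v\|^2$ for $\|v\|\le\rho_0$, where $c_2,\rho_0\in(0,1)$ are absolute constants. In particular, stable points are more than $\rho_0$ apart.

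Put $\omega=c_2\rho_0^2/2$. A fixed fraction of the stable points have values in a common interval $[t_0-\omega,t_0)$. The component of $\{p<t_0+\omega\}$ containing such a point stays within distance $\rho_0$ of it. These components are therefore distinct. Taking the smaller of the two gaps completes the proof. □

### Proof of Lemma 6.2

Restriction to lines through the origin bounds the homogeneous parts of $p$. Polarization then bounds the multilinear operator norms of its derivatives on the unit ball by $C$. Hence $P(x)=ap(x/R)$ satisfies

$$\|\nabla^jP(x)\|_F\le Ca\,d^{(j-1)/2}R^{-j},\qquad\|x\|\le R,\quad1\le j\le q.$$

Put $P^\sharp=P-\frac12\operatorname{tr}\nabla^2P$. Since $q\le3$, we have $\mathbb EP^\sharp(x+G)=P(x)$. The Hermite expansion in $G$ is therefore

$$P^\sharp(x+G)=P(x)+\sum_{j=1}^q\zeta_j(x),\qquad\mathbb E\zeta_j(x)^2=\frac{\|\nabla^jP(x)\|_F^2}{j!}.$$

The last term $\zeta_q$ does not depend on $x$. The condition on $d$ ensures that $\mathbb E\zeta_q^2\le1/16$.

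Let $\operatorname{clip}$ denote truncation to $[-1,1]$. Set $f=\operatorname{clip}(P^\sharp)$ and $h(t)=\mathbb E\operatorname{clip}(t+\zeta_q)$. For $|t|\le1/2$, the slope of $h$ is at least $\mathbb P(|\zeta_q|<1/2)\ge3/4$. Since truncation is $1$-Lipschitz,

$$|\langle f\rangle_{\sqrt2}(x)-h(P(x))|\le\sum_{j<q}\big(\mathbb E\zeta_j(x)^2\big)^{1/2}.$$

This is (9) with $f$ in place of $m$.

It remains to replace $f$ by a model of the form (2). Multiply $f$ by a continuous compactly supported cutoff with values in $[0,1-\delta]$ that equals $1-\delta$ on a large ball. The product is a uniform limit of its convolutions with narrow Gaussians. Each convolution is in turn a uniform limit on $\mathbb R^d$ of Riemann sums, and these sums are Gaussian RBF models. Taking $\delta$ small and the ball large, we obtain a model with $|m|\le1$ whose transform is arbitrarily close to that of $f$ on $\{\|x\|\le R\}$. □
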